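\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}

\title{Skeleton Variance Reduction for Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilinear saddle-point problems with an $n\times d$ matrix $K$ and an arbitrary, possibly non-separable, proximal term. Existing stochastic methods average sampled rows or columns of $K$, so that precision $\delta$ costs $1/\delta^2$ samples. We use sampled rows as control variates for sampled columns, and obtain running times governed by nuclear norms. Up to logarithmic factors: (a) strongly $(\lambda,\gamma)$-convex-concave problems are solved in time $nd+(n+d)\|K\|_*/\sqrt{\lambda\gamma}$, which is never worse than accelerated SVRG on dense matrices and can be better by a factor $\sqrt{\min\{n,d\}}$; (b) zero-sum games are solved to precision $\eps$ in time $(n+d)\gamma_2(K)/\eps$, where $\gamma_2$ is the factorization norm, with no pass over the matrix and no knowledge of a factorization; (c) more generally, if mixed strategies have $\delta$-approximations with support $O(\delta^{-p})$, for some $1\leqslant p\leqslant 2$, the game is solved in time $(n+d)\eps^{-p}$, the case $p=2$ being the classical sublinear bound; (d) in the sublinear regime, these bounds for games are optimal among all randomized algorithms.
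\end{abstract}

\section{Introduction}

Many problems in machine learning and game theory access their data only through a bilinear form. They can be written as
\begin{equation}\label{eq:saddle}
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ \ y^\top Kx+M(x,y),
\end{equation}
where $K\in\R^{n\times d}$ and $M$ is a convex-concave function with an inexpensive proximal operator. A product with $K$ costs $nd$ operations, while one row and one column cost $n+d$. The running time of a first-order method is therefore mostly decided by the number of rows and columns it uses.

Two answers are known. Plain sampling uses about $1/\eps^2$ rows and columns to reach precision $\eps$, and may run in sublinear time~\cite{gk,chw}. Variance reduction was brought to saddle points by Balamurugan and Bach~\cite{bb} and to games by Carmon et al.~\cite{cjst}. It has the better dependence on precision of batch methods, but requires passes over the data and pays a factor $\sqrt{\min\{n,d\}}$. In both cases, $Kx$ is estimated from columns alone and $K^\top y$ from rows alone. Balamurugan and Bach pointed out that subsampling is only one way of sketching $K$, and left other sketches open.

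We show that sampled rows and columns are much more informative when they are used together. Our contributions are the following:
\begin{itemize}
\item[--] In Section~\ref{sec:skeleton}, we estimate $Kx$ from about $m$ rows and $m$ columns, with a uniform error of about $\Gamma_m/m$ instead of $1/\sqrt m$. Here $\Gamma_m$ is the largest mean singular value of a square submatrix of size at most $m$. The estimator tests its own accuracy and needs no preprocessing.
\item[--] In Section~\ref{sec:multi}, we give a multi-level version of SVRG for such estimators. Up to logarithmic factors, solving a game then costs as much as our bound for estimating a \emph{single} product to the target precision.
\item[--] In Section~\ref{sec:main}, we deduce the running times in Table~\ref{tab}. To our knowledge, these include the first sublinear algorithm with a $1/\eps$ rate for all games of bounded $\gamma_2$-norm.
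\item[--] In Section~\ref{sec:lower}, we prove a matching unconditional lower bound for games.
\end{itemize}

\section{Composite Bilinear Saddle-Point Problems}\label{sec:setup}

We write $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$ and make the following assumptions:
\begin{itemize}
\item[(A)] Each of $\mathcal X\subset\R^d$ and $\mathcal Y\subset\R^n$ is either the whole space, with the $\ell_2$-norm and the divergence $D(u,w)=\frac12\|u-w\|_2^2$, or the simplex, with the $\ell_1$-norm and $D(u,w)=\sum_i u_i\log(u_i/w_i)$. On $\mathcal Z$, divergences and squared norms are added. The resulting norm is $\Omega$ and its dual is $\Omega^*$. Thus $D(u,w)\geqslant\frac12\Omega(u-w)^2$, and $D(u,\cdot)$ is convex.
\item[(B)] $M$ is convex-concave on a product of convex sets, its domain, in which any simplex factor is the whole simplex. For $g\in\R^{d+n}$, $\tau>0$ and $w$ in the relative interior of $\mathcal Z$, we can compute the saddle point of
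\[
M(x,y)+\langle g_x,x\rangle-\langle g_y,y\rangle+\tau D(x,w_x)-\tau D(y,w_y).
\]
We call this a \emph{proximal step} with linear term $g$. No separability is assumed. A step with several centers, that is, with $\sum_h\tau_hD(\cdot,w^h)$, is a step centered at their weighted mean (the normalized geometric mean on a simplex).
\item[(C)] Reading an entry of $K$ and performing an elementary real operation take constant time.
\end{itemize}
Let $Bz=(K^\top y,-Kx)$, and let $L$ be such that $\Omega^*(Bz)\leqslant L\,\Omega(z)$ for all $z$. For $z,u$ in the domain of $M$, let
\[
\Delta_M(z,u)=M(x,u_y)-M(u_x,y),\qquad \Delta(z,u)=\Delta_M(z,u)+\langle Bz,z-u\rangle .
\]
The duality gap of $z$ is $\sup_u\Delta(z,u)$.

We denote by $\|K\|_\infty$ the largest absolute entry, and by $\|K\|_{\rm op}$, $\|K\|_F$ and $\|K\|_*$ the operator, Frobenius and nuclear norms. The factorization norm is
\[
\gamma_2(K)=\min_{K=UV^\top}\ \max_i\|U_{i\cdot}\|_2\ \max_j\|V_{j\cdot}\|_2 .
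\]
It satisfies $\|K\|_\infty\leqslant\gamma_2(K)\leqslant\sqrt{{\rm rank}\,K}\,\|K\|_\infty$~\cite{lmss}. We define $\nu(K)$ in the same way, with $\|V\|_F$ in place of $\max_j\|V_{j\cdot}\|_2$. Taking for $V$ an orthonormal basis of the row space shows that $\nu(K)\leqslant\sqrt{{\rm rank}\,K}\max_i\|K_{i\cdot}\|_2$.

\subsection{Examples in machine learning}

\textbf{Non-separable losses and regularizers.} Both spaces are Euclidean, and $M(x,y)-\frac\lambda2\|x\|_2^2+\frac\gamma2\|y\|_2^2$ is convex-concave. This is the set-up of~\cite{bb}, which covers ranking losses and structured sparsity.

\textbf{Zero-sum games.} Both spaces are simplices and $\|K\|_\infty\leqslant1$. Many games of full rank have a small $\gamma_2$-norm. For example, $\gamma_2(K)\leqslant1$ when $K_{ij}=k(\xi_i,\xi'_j)$ for a positive definite kernel $k$ bounded by one. In boosting, $K$ is a binary matrix, often of small VC dimension.

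\textbf{Margin maximization.} Here $y$ lies in the simplex, $M$ constrains $x$ to the unit Euclidean ball, and the largest row of $K$ has unit norm.

\subsection{Existing batch algorithms}

Extrapolated primal-dual methods need $O((1+\|K\|_{\rm op}/\sqrt{\lambda\gamma})\log(1/\eps))$ products in the strongly convex-concave case~\cite{cp}, and $\Ot(1/\eps)$ products for games~\cite{nem}. Karmarkar et al.~\cite{kos} reduced the latter to $\Ot(\eps^{-2/3})$, leaving improved running times as an open direction. When $M=0$, interior-point methods solve games to high precision in time superlinear in the input size; we do not compete with them at high precision.

\subsection{Existing stochastic algorithms}

The bounds of~\cite{gk,chw,bb,cjst} are recalled in Table~\ref{tab}. Variance reduction has been extended to general finite sums of operators~\cite{am}, where matching lower bounds are known for linear-span methods~\cite{zhou}. Those lower bounds treat the components as black boxes, and do not apply to methods that inspect a matrix. Faster algorithms exist for sparse matrices and simple domains~\cite{cjst2}, and for separable problems with a given low-rank factorization~\cite{yly}.

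For least squares, which corresponds to a particular quadratic $M$, Derezi\'nski and Sidford~\cite{ds} obtained running times governed by generalized means of singular values, including means smaller than the arithmetic one. This is the closest result to our Theorem~\ref{th:strong}. We use their solver as a subroutine on small matrices.

\subsection{Skeleton sizes and running-time complexities}

For sequences $I$ and $J$ of row and column indices, with repetitions allowed, let $K_{IJ}$ be the corresponding submatrix. For $\|K\|_\infty\leqslant1$ and $\eps\in(0,1]$, define
\[
\Gamma_r=\max_{m\leqslant r}\ \max_{|I|=|J|=m}\frac{\|K_{IJ}\|_*}{m},
\qquad
N(\eps)=\min\big\{r\in\mathbb N:\ \max\{1,\Gamma_r\}\leqslant\eps r\big\}.
\]
We call $N(\eps)$ the \emph{skeleton size}. It is the same for $K$ and $K^\top$. The following bounds are proved in Appendix~\ref{app:N}.

\begin{proposition}\label{prop:N}
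Assume $\|K\|_\infty\leqslant1$.
\begin{itemize}
\item[(a)] $N(\eps)\leqslant\lceil\eps^{-2}\rceil$ and $N(\eps)\leqslant\lceil\max\{1,\gamma_2(K)\}/\eps\rceil$.
\item[(b)] If $K=K_1+K_2$, then $N(\eps)=O\big((1+\gamma_2(K_1))/\eps+\|K_2\|_\infty^2/\eps^2\big)$.
\item[(c)] Let $A\geqslant1$ and $p\in[1,2]$. Suppose that for every $\delta\in(0,1]$ and every probability vector $x$, there is a probability vector $x'$ with at most $A\delta^{-p}$ non-zero entries and $\|Kx-Kx'\|_\infty\leqslant\delta$. Then $N(\eps)=O(A\eps^{-p}\log^2(2d/\eps))$.
\end{itemize}
\end{proposition}

The hypothesis in (c) only asks that sparse approximations exist. It always holds with $p=2$ and $A=O(\log 2n)$~\cite{alt,ly}. For binary matrices of fixed VC dimension $v\geqslant2$, it holds with $p=2v/(v+1)$ and constant $A$~\cite{mat}. The link between $\gamma_2$ and such approximations is known from discrepancy theory~\cite{mnt}.

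\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Problem & Algorithm & Complexity\\
\hline
Strongly & Batch \cite{cp} & $nd+nd\,\|K\|_{\rm op}/\sqrt{\lambda\gamma}$\\
convex-concave & Accelerated SVRG \cite{bb} & $nd+(n+d)\sqrt{\min\{n,d\}}\,\|K\|_F/\sqrt{\lambda\gamma}$\\
 & Theorem~\ref{th:strong} & $nd+(n+d)\|K\|_*/\sqrt{\lambda\gamma}$\\
\hline
Games & Sampling \cite{gk} & $(n+d)/\eps^2$\\
 & Variance reduction \cite{cjst} & $nd+(n+d)\sqrt{\min\{n,d\}}/\eps$\\
 & Theorem~\ref{th:games}(a) & $(n+d)\min\{\gamma_2(K)/\eps,\ 1/\eps^2\}$\\
 & Theorem~\ref{th:games}(a), VC dimension $v$ & $(n+d)\,\eps^{-2v/(v+1)}$\\
\hline
Margins & Sampling \cite{chw} & $(n+d)/\eps^2$\\
 & Variance reduction \cite{cjst} & $nd+(n+d)\sqrt{\min\{n,d\}}/\eps$\\
 & Theorem~\ref{th:games}(b) & $nd+(n+d)\nu(K)/\eps$\\
\hline
\end{tabular}
\caption{Running times for dense matrices, up to logarithmic factors, when a proximal step takes time $\Ot(n+d)$. Games are normalized by $\|K\|_\infty=1$.}\label{tab}
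\end{table}

Two remarks on Table~\ref{tab}:
\begin{itemize}
\item[--] The bounds in terms of $\|K\|_*$, $\gamma_2(K)$ and $\nu(K)$ are never larger than those of variance reduction. There is no gain for matrices without structure, such as square random sign matrices.
\item[--] The gain can be the full factor $\sqrt{\min\{n,d\}}$. For kernel games with $n=d$, the time drops from $\min\{n/\eps^2,\,n^2+n^{3/2}/\eps\}$ to $n/\eps$. For square matrices whose $k$-th singular value decays like $1/k$, it drops from $n^2+n^{3/2}\kappa$ to $n^2+n\kappa$, where $\kappa=\|K\|_{\rm op}/\sqrt{\lambda\gamma}$.
\end{itemize}

\section{Skeleton Estimates of Matrix-Vector Products}\label{sec:skeleton}

Assume $\|K\|_\infty\leqslant1$, and suppose that we want $Kq$ for a probability vector $q$. We sample $m$ rows $I$ uniformly and $m$ columns $J$ from $q$, set $W=K_{IJ}$, and consider the regularized skeleton
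\begin{equation}\label{eq:skel}
\hat K=K_{\cdot J}\,(W^\top W+s^2{\rm Id})^{-1}W^\top K_{I\cdot},
\end{equation}
which is never formed explicitly. If $\hat q$ is the empirical distribution of $m$ fresh samples from $q$, then $K\hat q+\hat K(q-\hat q)$ is an unbiased estimate of $Kq$. When $s$ is a little larger than $\Gamma_m$, typical entries of $K-\hat K$ turn out to be of order $s/\sqrt m$. The typical error of the estimate is then of order $s/m$.

The difficulty is that we need a guarantee for \emph{every} row, while $\hat K$ may be very inaccurate on rare rows and columns. We must recognize these without reading them in full. Let $\mathcal T=\{s,2s,4s,\dots\}$, stopped at the first element that is at least $m$, and define
\[
\alpha_i(t)=K_{iJ}(W^\top W+t^2{\rm Id})^{-1}K_{iJ}^\top,\qquad
\beta_j(t)=K_{Ij}^\top(WW^\top+t^2{\rm Id})^{-1}K_{Ij},
\]
\[
a_i=\sum_{t\in\mathcal T}t\,\alpha_i(t),\qquad b_j=\sum_{t\in\mathcal T}t\,\beta_j(t).
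\]
These scores bound $|\hat K_{ij}|$. On rows and columns with small scores, the estimate is an average of bounded variables, so its accuracy can be tested by repetition. This gives Algorithm~\ref{alg:trial}, where $q_C$ denotes $q$ with its entries outside $C$ set to zero.

\begin{algorithm}[h]
\caption{Skeleton trial}\label{alg:trial}
\begin{algorithmic}
\REQUIRE Set of rows $R$, probability vector $q$, precision $\delta_0$, sample size $m$, integer $\ell$
\STATE Set $s=\delta_0m/\ell^2$. Draw independently $m$ rows $I$ uniformly from $R$ and $m$ columns $J$ from $q$
\STATE Compute estimates $\tilde a_i,\tilde b_j$ of all scores, using $\ell$ random projections for each $t\in\mathcal T$
\STATE Set $R_1=\{i\in R:\tilde a_i\leqslant s/2\}$ and $C=\{j:\tilde b_j\leqslant s/2\}$
\FOR{$k=1$ to $\ell$}
\STATE Let $\hat q$ be the empirical distribution of $m$ fresh samples from $q$
\STATE Set $X^k=K\hat q_C+\hat K(q_C-\hat q_C)$
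\ENDFOR
\STATE Set $R'=\{i\in R_1:\max_kX^k_i-\min_kX^k_i\leqslant\delta_0/4\}$
\STATE Declare success if $|R'|\geqslant(1-1/\ell)|R|$ and $\|q_C\|_1\geqslant1/2$
\ENSURE $R'$, $C$, and the estimates $X_i^1$ of $(Kq_C)_i$ for $i\in R'$
\end{algorithmic}
\end{algorithm}

We double $m$ until a trial succeeds, and then treat the remaining columns and rows in the same way. The complete procedure and the proof of the next theorem are in Appendix~\ref{app:skeleton}.

\begin{theorem}\label{th:product}
There are a constant $c_0$ and a randomized algorithm with the following property. Let $\|K\|_\infty\leqslant1$, $x\in\R^d$, $\delta,\zeta\in(0,1]$, and let $\ell\geqslant c_0\log(2nd/(\delta\zeta))$ be an integer. With probability at least $1-\zeta$, the algorithm returns $g$ with
\[
\|g-Kx\|_\infty\leqslant\delta\|x\|_1
\]
in time $\ell^{O(1)}(n+d)\,N(\delta/\ell^7)$. The algorithm is not given $N$.
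\end{theorem}

\textbf{Related techniques.} Skeleton approximations go back to~\cite{gtz}, and $\alpha_i,\beta_j$ are ridge leverage scores~\cite{bach13,alaoui}. Bounding leverage scores by leaving one row out, and halving the set of rows repeatedly, are ideas from~\cite{cohen}. A low-rank control variate turns $1/\delta^2$ into $1/\delta$ in trace estimation~\cite{hutch}. Kernel quadrature and thinning~\cite{bach17,thinning} give similar gains when a positive definite kernel is known. Here no kernel is available, and we bound the error of~\eqref{eq:skel} by leaving out a row and a column simultaneously.

\section{Multi-Level SVRG}\label{sec:multi}

Using Theorem~\ref{th:product} at full precision in each of the $1/\eps$ iterations of a batch method would cancel the gain. SVRG~\cite{svrg} avoids this by alternating rare exact products with frequent cheap ones. We use all intermediate precisions as well. For $h=0,\dots,H$, let $\tilde B_h$ be any procedure such that, at each call,
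\begin{equation}\label{eq:oracle}
\Omega^*\big(\tilde B_h(v)-Bv\big)\leqslant\delta_h\,\Omega(v),\qquad\delta_h=2^{-h}L .
\end{equation}
It need not be linear or unbiased. Level $h$ has its own reference point $w^h$, which is refreshed every $2^h$ steps and also serves as a proximal center; see Algorithm~\ref{alg:multi}.

\begin{algorithm}[h]
\caption{Multi-level SVRG for saddle points}\label{alg:multi}
\begin{algorithmic}
\REQUIRE Initial point $z_0$, estimate $p_0$ of $Bz_0$, constant $L$, depth $H$
\STATE Set $\tau=24L$, and $\tau_h=2^{-h}\tau$, $w^h=z_0$ for $h=0,\dots,H$
\STATE \textbf{procedure} ${\rm Run}(h,p)$ \hfill ($p$ estimates $Bw^h$)
\IF{$h=0$}
\STATE $z\leftarrow$ proximal step with linear term $p$ and divergence $\sum_{k=0}^H\tau_kD(\cdot,w^k)$; \quad $g^-\leftarrow p$
\ELSE
\STATE For $k=1,2$ in turn: $(z_k,g_k)\leftarrow{\rm Run}\big(h-1,\ p+\tilde B_h(w^{h-1}-w^h)\big)$
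\STATE $z\leftarrow(z_1+z_2)/2$; \quad $g^-\leftarrow(g_1+g_2)/2$
\ENDIF
\STATE $g\leftarrow p+\tilde B_h(z-w^h)$
\STATE $w^h\leftarrow\arg\min_{w\in\mathcal Z}\ \langle g-g^-,w\rangle+\tau_hD(w,z)$
\STATE \textbf{return} $(z,g)$
\ENSURE The point $\bar z$ returned by ${\rm Run}(H,p_0)$
\end{algorithmic}
\end{algorithm}

The algorithm makes $2^H$ proximal steps and at most $3\cdot2^{H-h}$ calls to $\tilde B_h$. Its other operations take time $O(2^H(H+1)(n+d))$. The next theorem is proved in Appendix~\ref{app:multi}.

\begin{theorem}\label{th:multi}
Assume (A)-(B) and Eq.~\eqref{eq:oracle}. For every $u$ in the domain of $M$, the output of Algorithm~\ref{alg:multi} satisfies
\[
\Delta(\bar z,u)\leqslant\frac{25L(H+1)}{2^H}\,D(u,z_0)+\Omega^*(p_0-Bz_0)\,\Omega(\bar z-u).
\]
\end{theorem}

If precision $\delta$ costs $c(\delta)$, the total cost is governed by $\max_h\delta_hc(\delta_h)$. With the cheaper of plain sampling and an exact product, $c(\delta)\approx\min\{(n+d)\|K\|_F^2/\delta^2,\,nd\}$, and this maximum gives the bound of~\cite{bb}. With skeletons, $c(\delta)$ is of order $1/\delta$, and all levels have the same cost bound.

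\textbf{Related techniques.} Proximal steps with several centers, used to control movement at several time scales, appear in the prox multi-point method of~\cite{kos}; see also~\cite{zj}. The update of $w^h$ is an extragradient correction~\cite{nem}. Here it feeds the error of each level back into the next one.

\section{Running Times for Saddle Points and Games}\label{sec:main}

We now combine Theorems~\ref{th:product} and~\ref{th:multi}. In Euclidean spaces, we first apply a randomized Hadamard transform~\cite{ac}, after which $\gamma_2$ is controlled by the nuclear norm. The proofs are in Appendix~\ref{app:times}.

\begin{theorem}\label{th:strong}
Assume (A)-(B)-(C), with two Euclidean spaces and $M$ strongly $(\lambda,\gamma)$-convex-concave. Let $(x_*,y_*)$ be the saddle point and $\kappa=\|K\|_{\rm op}/\sqrt{\lambda\gamma}$. For $\eps,\zeta\in(0,1/2]$, with probability at least $1-\zeta$, we can reduce $\lambda\|x-x_*\|_2^2+\gamma\|y-y_*\|_2^2$ to $\eps$ times its initial value in time
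\[
\Ot\Big(nd+(n+d)\frac{\|K\|_*}{\sqrt{\lambda\gamma}}\Big)\log\frac1\eps,
\]
plus $\Ot(1+\kappa)\log(1/\eps)$ proximal steps. Here $\Ot$ hides powers of logarithms of $n$, $d$, $2+\kappa$, $1/\zeta$ and $\log(1/\eps)$.
\end{theorem}

\begin{theorem}\label{th:games}
Assume (A)-(B)-(C). Let $\eps,\zeta\in(0,1/2]$ and $\ell=\lceil c\log(2nd/(\eps\zeta))\rceil$, for a large enough constant $c$. With probability at least $1-\zeta$, we can compute a point with duality gap at most $\eps$ using $\ell^2/\eps$ proximal steps and
\begin{itemize}
\item[(a)] time $\ell^{O(1)}(n+d)\,N(\eps/\ell^9)$, if both spaces are simplices and $\|K\|_\infty\leqslant1$;
\item[(b)] time $\ell^{O(1)}\big(nd+(n+d)\nu(K)/\eps\big)$, in the set-up of margin maximization.
\end{itemize}
\end{theorem}

For $M=0$, a proximal step is a multiplicative update and takes linear time. A single algorithm, given only $\eps$ and $\zeta$, thus attains all the bounds of Proposition~\ref{prop:N}. By part (b) of that proposition, the $1/\eps$ rate persists if the entries are perturbed arbitrarily by $O(\sqrt\eps)$.

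\section{Lower Bound}\label{sec:lower}

The following result is proved in Appendix~\ref{app:lower}. It hides a slightly biased row, in the spirit of the lower bounds of~\cite{chw}. By symmetry we take $n\geqslant d$.

\begin{theorem}\label{th:lower}
There is a constant $c_1$ such that the following holds whenever $n\geqslant d\geqslant2$ and $c_1\log n\leqslant r\leqslant\min\{d,\eps^{-2}\}$. Suppose that a randomized algorithm reaches duality gap $\eps$, with probability $9/10$, on every $n\times d$ game with $M=0$, $\|K\|_\infty\leqslant1$ and $\gamma_2(K)\leqslant\eps r$. Then in the worst case it reads at least $nr/(c_1\log n)$ entries.
\end{theorem}

Let $\Gamma\geqslant1$ and $r=\min\{\Gamma/\eps,\eps^{-2}\}$, and suppose that $c_1\log n\leqslant r\leqslant d$. Theorems~\ref{th:games} and~\ref{th:lower} show that the optimal running time for games with $\|K\|_\infty\leqslant1$ and $\gamma_2(K)\leqslant\Gamma$ is
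\[
\widetilde\Theta\big((n+d)\min\{\Gamma/\eps,\ 1/\eps^2\}\big).
\]
The same instances show that $(n+d)A\eps^{-p}$ is optimal, up to logarithmic factors, under the hypothesis of Proposition~\ref{prop:N}(c). This holds when $A\geqslant2$ and $r=A\eps^{-p}/2$ is in the range of Theorem~\ref{th:lower}.

\section{Extension to Monotone Operators}

As in~\cite{bb}, the analysis extends beyond saddle points. Let $\mathcal A$ be a maximal $\mu$-strongly monotone operator on $\R^n$ with a known resolvent, let $B$ be a monotone $n\times n$ matrix, and let $z_*$ be the zero of $\mathcal A+B$. The proof of Theorem~\ref{th:multi} only uses the linearity and monotonicity of $B$, the convexity of $\Delta_M(\cdot,u)$, and Eq.~\eqref{eq:three} below. For $u=z_*$, resolvent steps satisfy Eq.~\eqref{eq:three} with
\[
\Delta_M(z,z_*)=\mu\|z-z_*\|_2^2-\langle Bz_*,z-z_*\rangle ,
\]
and then $\Delta(z,z_*)\geqslant\mu\|z-z_*\|_2^2$. The proof of Theorem~\ref{th:strong} therefore gives time $\Ot(n^2+n\|B\|_*/\mu)\log(1/\eps)$, plus $\Ot(1+\|B\|_{\rm op}/\mu)\log(1/\eps)$ resolvents.

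\section{Conclusion}

Using sampled rows and columns together replaces the dimension factor of variance reduction by a measure of the structure of the matrix, and gives optimal sublinear algorithms for games. Our results are theoretical: the logarithmic factors are large, and we have not run experiments. We have no lower bound above the input size $nd$, and our bounds do not exploit sparsity of $K$. Both questions remain open.

\appendix

\section{Proof for Skeleton Estimates (Theorem~\ref{th:product})}\label{app:skeleton}

Throughout this appendix, $\|K\|_\infty\leqslant1$ and $1\leqslant s\leqslant m$. We write $e_{ij}=K_{ij}-\hat K_{ij}$.

\subsection{Properties of a random skeleton}

\begin{lemma}\label{lem:skel}
Draw $I,J$ as in Algorithm~\ref{alg:trial}.
\begin{itemize}
\item[(a)] For all $i,j$ with $a_i\leqslant s$ and $b_j\leqslant s$, we have $|e_{ij}|\leqslant7s/2$.
\end{itemize}
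Now draw also $i$ uniformly from $R$ and $j$ from $q$, independently. Then:
\begin{itemize}
\item[(b)] $\P(a_i>s/4)$ and $\P(b_j>s/4)$ are at most $4|\mathcal T|^2\Gamma_{m+1}/s$;
\item[(c)] $\E\big[e_{ij}^2\,1\{a_i\leqslant s,\ b_j\leqslant s\}\big]\leqslant73s^2/m$.
\end{itemize}
\end{lemma}

\textbf{Proof of (a).} Let $W=\sum_k\sigma_ku_kv_k^\top$ be a full singular value decomposition, so that $\sigma_k\leqslant m$. Let $\phi(\sigma)=\sum_{t\in\mathcal T}t/(\sigma^2+t^2)$. For $\sigma\in[0,m]$,
\[
\frac{\sigma}{\sigma^2+s^2}\leqslant\frac52\,\phi(\sigma).
\]
Indeed, if $\sigma\leqslant s$, the term $t=s$ suffices. Otherwise some $t\in\mathcal T$ lies in $[\sigma,2\sigma]$, and its term is at least $2/(5\sigma)$. Moreover,
\[
\hat K_{ij}=\sum_k\frac{\sigma_k}{\sigma_k^2+s^2}(K_{iJ}v_k)(u_k^\top K_{Ij}),\quad
a_i=\sum_k\phi(\sigma_k)(K_{iJ}v_k)^2,\quad
b_j=\sum_k\phi(\sigma_k)(u_k^\top K_{Ij})^2 .
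\]
By Cauchy--Schwarz, $|\hat K_{ij}|\leqslant\frac52\sqrt{a_ib_j}$. Since $|K_{ij}|\leqslant1\leqslant s$, the claim follows.

\textbf{Proof of (b).} Let $W_+=K_{(I,i),(J,j)}$, which is square of size $m+1$, and let $W'$ consist of its first $m$ columns. Then $\|W'\|_*\leqslant\|W_+\|_*\leqslant(m+1)\Gamma_{m+1}$. By the Sherman--Morrison formula,
\[
\frac{\alpha_i(t)}{1+\alpha_i(t)}=K_{iJ}(W'^\top W'+t^2{\rm Id})^{-1}K_{iJ}^\top .
\]
The rows of $W'$ are exchangeable and $\sigma^2/(\sigma^2+t^2)\leqslant\sigma/(2t)$, so
\[
\E\,\frac{\alpha_i(t)}{1+\alpha_i(t)}=\frac1{m+1}\,\E\sum_k\frac{\sigma_k(W')^2}{\sigma_k(W')^2+t^2}\leqslant\frac{\Gamma_{m+1}}{2t}.
\]
Let $\theta=s/(4|\mathcal T|)\leqslant t$. If $t\alpha_i(t)>\theta$, then $\alpha_i(t)/(1+\alpha_i(t))>\theta/(2t)$. By Markov's inequality, this has probability at most $\Gamma_{m+1}/\theta$. A union bound over $t$ gives the claim for $a_i$. The argument for $b_j$ is the same with rows and columns exchanged.

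\textbf{Proof of (c).} For a square matrix $Z$, let
\[
G(Z)=\begin{pmatrix}{\rm Id}&Z\\-Z^\top&{\rm Id}\end{pmatrix},\qquad
G(Z)^{-1}=\begin{pmatrix}({\rm Id}+ZZ^\top)^{-1}&-Z({\rm Id}+Z^\top Z)^{-1}\\ Z^\top({\rm Id}+ZZ^\top)^{-1}&({\rm Id}+Z^\top Z)^{-1}\end{pmatrix}.
\]
The matrix $G(W/s)$ is obtained from $G(W_+/s)$ by deleting the two indices that correspond to $i$ and $j$. By the formula for its inverse, its Schur complement in $G(W_+/s)$ is
\[
\begin{pmatrix}1+\alpha_i(s)&e_{ij}/s\\-e_{ij}/s&1+\beta_j(s)\end{pmatrix}.
\]
The inverse of this Schur complement is the corresponding $2\times2$ block of $G(W_+/s)^{-1}$. Hence, if $P$ is the upper right block of $G(W_+/s)^{-1}$,
\[
|P_{m+1,m+1}|=\frac{|e_{ij}|/s}{(1+\alpha_i(s))(1+\beta_j(s))+e_{ij}^2/s^2}.
\]
If $a_i,b_j\leqslant s$, then $\alpha_i(s),\beta_j(s)\leqslant1$, and by (a) the denominator is at most $4+49/4<17$. In that case $|e_{ij}|\leqslant17s\,|P_{m+1,m+1}|$.

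The singular values of $P$ have the form $\sigma/(1+\sigma^2)\leqslant1/2$, so $\|P\|_F^2\leqslant(m+1)/4$. The law of $W_+$ is invariant under separate permutations of rows and of columns, so all entries of $P$ have the same law. Thus $\E P_{m+1,m+1}^2\leqslant1/(4(m+1))$, and the claim follows from $17^2/4<73$. \hfill$\square$

\subsection{Cost of a trial}

We use the following special case of Theorem~3 in~\cite{ds}.

\begin{lemma}[Derezi\'nski and Sidford]\label{lem:ds}
Let $F\in\R^{2m\times m}$ have full column rank, and suppose that the mean of its singular values is at most a constant times the smallest one. Given $f$ and $\eta\in(0,1)$, let $w_*$ minimize $\|Fw-f\|_2$. A randomized algorithm finds, with high probability, $w$ such that $\|F(w-w_*)\|_2\leqslant\eta\|Fw_*\|_2$, in time $m^2(\log 2m)^{O(1)}\log(2/\eta)$.
\end{lemma}

\textbf{Linear systems.} A system $(W^\top W+t^2{\rm Id})w=b$ is a least-squares problem with $F=\binom{W}{t\,{\rm Id}}$ and $f=\binom{0}{b/t}$. If $\Gamma_m\leqslant s\leqslant t$, the singular values of $F$ are at least $t$ and their mean is at most $2t$, so Lemma~\ref{lem:ds} applies. The same holds for $W^\top$. All our right-hand sides have norm $m^{O(1)}$, and we only use $m<\min\{n,d\}$.

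For each system, we run the solver up to $\ell$ times with its prescribed time limit. We accept a solution if its residual has norm at most $\delta_0/(200m)$. Since $t\geqslant1$, an accepted solution is within $\delta_0/(200m)$ of the exact one, whatever the value of $\Gamma_m$. If no solution is accepted, the trial is declared unsuccessful. Each system costs $\ell^{O(1)}m^2$.

\textbf{Scores.} The number $\alpha_i(t)$ is the squared norm of the row vector $K_{iJ}(W^\top W+t^2{\rm Id})^{-1}[W^\top,\ t\,{\rm Id}]$. We estimate it by the mean square of its inner products with $\ell$ random sign vectors. Each sign vector requires one linear system and one product with $K_{\cdot J}$, for all $i$ at once. Columns are treated in the same way.

By~\cite{ach}, with exact solves, all estimates are within a factor $3/2$ of their targets, except with probability $2(n+d)|\mathcal T|e^{-c'\ell}$ for a constant $c'>0$. Call this good event $\mathcal G$. Since $\sum_{t\in\mathcal T}t\leqslant4m$, the errors in the solves change $\sqrt{\tilde a_i}$ and $\sqrt{\tilde b_j}$ by at most $1/100$. Therefore, on $\mathcal G$,
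\begin{equation}\label{eq:sandwich}
\{i\in R:a_i\leqslant s/4\}\subset R_1\subset\{i:a_i\leqslant s\},\qquad
\{j:b_j\leqslant s/4\}\subset C\subset\{j:b_j\leqslant s\}.
\end{equation}

Each $X^k$ requires one more system, and is computed with entrywise error at most $\delta_0/100$. Below, $X^k$ denotes the exact vector. We will take $\delta_0=\delta/4$, so that $|\mathcal T|\leqslant2+\log_2(\ell^2/\delta_0)\leqslant\ell$ when $c_0$ is large. A trial thus costs $\ell^{O(1)}(n+d)m$.

\subsection{Correctness and success of a trial}

\begin{lemma}\label{lem:trial}
Let $\delta_0=\delta/4$ and let $c_0$ be large enough.
\begin{itemize}
\item[(a)] For every $m$, the probability that a trial returns, for some $i\in R'$, an estimate of $(Kq_C)_i$ with error above $\delta_0$ is at most $\zeta/(2\ell^4)$.
\item[(b)] If $\Gamma_{m+1}\leqslant s/\ell^4$, the trial succeeds with probability at least $1/2$.
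\end{itemize}
\end{lemma}

\textbf{Proof.} Condition on all randomness used to define $R_1$ and $C$, and assume $\mathcal G$. Fix $i\in R_1$. The variables $X_i^1,\dots,X_i^\ell$ are independent and identically distributed, with mean $\mu_i=(Kq_C)_i$. Up to an additive constant, each is an average of $m$ independent copies of $e_{ij}1\{j\in C\}$ with $j\sim q$. Their variance $v_i$ thus satisfies
\begin{equation}\label{eq:var}
v_i\leqslant\frac1m\sum_{j\in C}q_je_{ij}^2 .
\end{equation}
By Lemma~\ref{lem:skel}(a), $X_i^k-\mu_i$ is a sum of independent centered terms bounded by $\omega=7s/m\leqslant\delta_0/4$. Hence $\E(X_i^k-\mu_i)^4\leqslant3v_i^2+\omega^2v_i$.

(a) Suppose that $\sqrt{v_i}\geqslant\omega$. The difference $Y$ of two copies has $\E Y^2=2v_i$ and $\E Y^4\leqslant14v_i^2$. The Paley--Zygmund inequality gives $\P(|Y|\geqslant\sqrt{v_i})\geqslant1/14$. Let $\rho_i=\max_kX_i^k-\min_kX_i^k$. Using disjoint pairs of copies, we obtain, whatever the value of $v_i$,
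\[
\sqrt{v_i}\leqslant\max\{\omega,\rho_i\}\quad\text{except with probability }(13/14)^{\lfloor\ell/2\rfloor}.
\]
By Chebyshev's inequality, some copy is within $2\sqrt{v_i}$ of $\mu_i$, except with probability $4^{-\ell}$. If both events hold and $i\in R'$, then $\rho_i\leqslant0.27\,\delta_0$, and the returned value has error at most
\[
\delta_0/100+\rho_i+2\max\{\omega,\rho_i\}\leqslant\delta_0 .
\]
We conclude by a union bound over $i$ and the failure of $\mathcal G$.

(b) A row $i\in R_1$ belongs to $R'$ if all its copies are within $\delta_0/10$ of $\mu_i$. This fails with probability at most $100\,\ell v_i/\delta_0^2$. By Eqs.~\eqref{eq:sandwich}--\eqref{eq:var} and Lemma~\ref{lem:skel}(b)-(c), the expected fraction of $R$ that is rejected, on the event that $\mathcal G$ holds and all solves are accepted, is at most
\[
\frac{4\ell^2\Gamma_{m+1}}{s}+\frac{100\,\ell}{\delta_0^2}\cdot\frac{73s^2}{m^2}\leqslant\frac4{\ell^2}+\frac{7300}{\ell^3}.
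\]
Similarly, the expected mass of $q$ outside $C$ is at most $4/\ell^2$. Since $\Gamma_m\leqslant s$, Lemma~\ref{lem:ds} applies, and the probability that $\mathcal G$ fails or a solve is not accepted is exponentially small in $\ell$. By Markov's inequality, the trial fails with probability $O(1/\ell)\leqslant1/2$. \hfill$\square$

\subsection{The complete procedure}

By scaling, and by changing signs of columns (which does not affect $\Gamma_r$), we may assume that $x$ is a probability vector.

\textbf{Blocks.} Given $(R,q)$, let $m$ run through the powers of two for which $s\geqslant1$. For each $m$, perform up to $\ell$ trials, and stop at the first success. If $m$ reaches $\min\{n,d\}$, compute $Kx$ exactly and end the whole procedure; this costs $O(nd)=O((n+d)m)$. We call this search a \emph{block}.

Let $r=N(\delta_0/(2\ell^6))$, which is at most $N(\delta/\ell^7)$, and let $m_*$ be the power of two with $m_*<r\leqslant2m_*$. Then
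\[
\max\{1,\Gamma_{m_*+1}\}\leqslant\frac{\delta_0r}{2\ell^6}\leqslant\frac{\delta_0m_*}{\ell^6}.
\]
So at $m=m_*$ we have $s\geqslant1$ and $\Gamma_{m+1}\leqslant s/\ell^4$. By Lemma~\ref{lem:trial}(b), a block stops at some $m\leqslant m_*$ except with probability $2^{-\ell}$. It then costs $\ell^{O(1)}(n+d)r$.

\textbf{Rounds.} A round starts with the set $R$ of unfinished rows, with $x'=x$, and with $g_i=0$ for $i\in R$. It repeats the following $\lceil\log_2(2/\delta)\rceil\leqslant\ell/2$ times, or until $x'=0$: run a block on $(R,x'/\|x'\|_1)$, replace $R$ by $R'$, add $\|x'\|_1$ times the returned estimate to $g_i$ for $i\in R'$, and set $x'$ to zero on $C$. The rows that remain in $R$ are then declared finished.

Each block at least halves $\|x'\|_1$. If all returned estimates are accurate, a finished row therefore has error at most $2\delta_0+\delta/2=\delta$. Each block removes at most a fraction $1/\ell$ of the rows, so each round finishes at least half of the unfinished rows, and $1+\log_2n$ rounds suffice.

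There are at most $\ell^2$ blocks and $\ell^4$ trials. By Lemma~\ref{lem:trial}(a), the total failure probability is at most $\zeta/2+\ell^22^{-\ell}\leqslant\zeta$. This proves Theorem~\ref{th:product}. \hfill$\square$

\section{Proof for Multi-Level SVRG (Theorem~\ref{th:multi})}\label{app:multi}

The calls to Run form a binary tree, with root $o$ and $2^H$ leaves. For a node $v$ at level $h$, let $p_v$ be its input and $(z_v,g_v)$ its output. Let $c_v=g_v-g_v^-$, and let $w_v$ and $w_v^+$ be the values of $w^h$ before and after the call. The point $z_v$ is the average of $z_t$ over the leaves $t$ below $v$. Define
\[
S_v=2^{-h}\sum_{t\text{ below }v}\Omega(z_t-w_v)^2 ,
\]
and let $\bar S_v$ be the sum of $S$ over $v$ and its children. Then $\Omega(z_v-w_v)^2\leqslant S_v$ and $\sum_v\bar S_v\leqslant2\sum_vS_v$. We show that the proximal steps gain a multiple of $\sum_vS_v$, and that the estimation errors cost less than this gain.

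\textbf{Proximal steps.} Apply the three-point inequality for Bregman proximal steps to each player. At a leaf $t$, this gives
\begin{equation}\label{eq:three}
\Delta_M(z_t,u)+\langle p_t,z_t-u\rangle\leqslant\sum_{h=0}^H\tau_h\big[D(u,w^h)-D(u,z_t)-D(z_t,w^h)\big],
\end{equation}
where $w^h=w_v$ for the ancestor $v$ of $t$ at level $h$. Summing over the leaves and using the convexity of $D(u,\cdot)$,
\begin{equation}\label{eq:leaves}
\sum_t\big[\Delta_M(z_t,u)+\langle p_t,z_t-u\rangle\big]\leqslant\tau\sum_v\big[D(u,w_v)-D(u,z_v)-S_v/2\big].
\end{equation}

\textbf{Estimation errors.} Let $v$ be an internal node at level $h$, with children indexed by $k=1,2$. The error $E_v=p_v-Bw_v$ is inherited by all estimates made during the call, and cancels in their differences. Indeed, by Eq.~\eqref{eq:oracle},
\[
g_v=Bz_v+E_v+e,\qquad g_k=Bz_k+E_v+e_k,
\]
where $\Omega^*(e)\leqslant\delta_h\sqrt{S_v}$ and $\Omega^*(e_k)\leqslant\delta_h\Omega(w_k-w_v)+2\delta_h\sqrt{S_k}$. By convexity, $\Omega(z_1-w_v)^2+\Omega(z_2-w_v)^2\leqslant2S_v$. It follows that
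\[
\Omega(z_1-z_2)\leqslant2\sqrt{S_v},\qquad
\Omega(w_k-w_v)\leqslant\sqrt{S_k}+\sqrt{2S_v},\qquad
\Omega^*(e_k)\leqslant4\delta_h\sqrt{\bar S_v}.
\]
Since $B$ is linear, $c_v=e-(e_1+e_2)/2$. Since $B$ is monotone, $\langle g_1-g_2,z_1-z_2\rangle\geqslant\langle e_1-e_2,z_1-z_2\rangle$. Hence
\begin{equation}\label{eq:errors}
\Omega^*(c_v)\leqsl5\delta_h\sqrt{\bar S_v},\qquad\langle g_1-g_2,z_1-z_2\rangle\geqslant-16\,\delta_h\bar S_v .
\end{equation}
The first bound also holds at a leaf, where $c_v=\tilde B_0(z_v-w_v)$ has norm at most $2L\sqrt{S_v}$.

\textbf{Corrections.} The three-point inequality for $w_v^+$, Young's inequality and Eq.~\eqref{eq:errors} give
\begin{equation}\label{eq:corr}
2^h\langle c_v,z_v-u\rangle\leqslant\tau\big[D(u,z_v)-D(u,w_v^+)\big]+\frac{25L^2}{2\tau}\bar S_v .
\end{equation}

\textbf{Summing over the tree.} At a leaf, $g_v=p_v+c_v$. At an internal node, we have the identity
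\[
2^h\langle g_v,z_v-u\rangle=\sum_{k=1}^22^{h-1}\langle g_k,z_k-u\rangle+2^h\langle c_v,z_v-u\rangle-2^{h-2}\langle g_1-g_2,z_1-z_2\rangle ,
\]
whose last term, with its sign, is at most $4L\bar S_v$. We unroll this identity from the root and use Eqs.~\eqref{eq:leaves} and~\eqref{eq:corr}:
\[
\sum_t\Delta_M(z_t,u)+2^H\langle g_o,\bar z-u\rangle
\leqslant\tau\sum_v\big[D(u,w_v)-D(u,w_v^+)\big]-\Big(\frac\tau2-8L-\frac{25L^2}{\tau}\Big)\sum_vS_v .
\]
The divergences telescope within each level. With $\tau=24L$, the right-hand side is therefore at most $24L(H+1)D(u,z_0)-2LS_o$.

By convexity, $\sum_t\Delta_M(z_t,u)\geqslant2^H\Delta_M(\bar z,u)$. It remains to replace $g_o$ by $B\bar z$. We have $\Omega^*(g_o-B\bar z)\leqslant\Omega^*(p_0-Bz_0)+2^{-H}L\sqrt{S_o}$, and
\[
L\sqrt{S_o}\,\Omega(\bar z-u)\leqslant L\sqrt{S_o}\big(\sqrt{S_o}+\sqrt{2D(u,z_0)}\big)\leqslant\tfrac32LS_o+L\,D(u,z_0).
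\]
Adding these bounds and dividing by $2^H$ gives the theorem. \hfill$\square$

\section{Proofs of the Running Times}\label{app:times}

Every call to Theorem~\ref{th:product} uses fresh randomness. Its guarantee therefore holds conditionally on the past, and a union bound gives Eq.~\eqref{eq:oracle} for all calls, although their inputs are chosen adaptively. We obtain $\tilde B_h$ by estimating separately the products with $K$ and $K^\top$.

\subsection{Games (Theorem~\ref{th:games}(a))}

Take $L=1$ and $z_0$ uniform, so that $D(u,z_0)\leqslant\log(2nd)$, $\Omega(z_0)\leqslant\sqrt2$ and $\Omega(\bar z-u)\leqslant2\sqrt2$. Let $H$ be the smallest non-negative integer with $2^H\geqslant50(H+1)\log(2nd)/\eps$. For $c$ large enough, $2^H\leqslant\ell^2/\eps$. With $p_0=\tilde B_H(z_0)$, Theorem~\ref{th:multi} bounds the gap by $\eps/2+4\cdot2^{-H}\leqslant\eps$.

For the running time, note that for $\delta'\leqslant\delta\leqslant1$,
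\begin{equation}\label{eq:Nscale}
N(\delta)\leqslant\big\lceil N(\delta')\delta'/\delta\big\rceil\leqslant2N(\delta')\,\delta'/\delta ,
\end{equation}
because $\Gamma_r$ is non-decreasing and $N(\delta')\delta'\geqslant1$. Level $h$ costs $2^{H-h}\ell^{O(1)}(n+d)N(2^{-h}/\ell^7)$. By Eq.~\eqref{eq:Nscale}, this is at most
\[
\ell^{O(1)}(n+d)N(2^{-H}/\ell^7)\leqslant\ell^{O(1)}(n+d)N(\eps/\ell^9).
\]
There are $H+1\leqslant\ell$ levels. The remaining operations satisfy the same bound, since $N(\eps)\geqslant1/\eps$. \hfill$\square$

\subsection{Strongly convex-concave problems (Theorem~\ref{th:strong})}

We first record a consequence of Theorem~\ref{th:product} and Proposition~\ref{prop:N}(a), applied to $K'/\|K'\|_\infty$. For any matrix $K'$, we can estimate $K'x$ within $\delta\|x\|_1$ in $\ell_\infty$-norm in time
\begin{equation}\label{eq:gamma}
\Ot\big((n+d)(1+\gamma_2(K')/\delta)\big).
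\end{equation}
If $\delta\geqslant\|K'\|_\infty$, we simply return zero.

\textbf{Euclidean products.} Rescale the variables so that $\lambda=\gamma=1$, which divides $K$ by $\sqrt{\lambda\gamma}$. Pad $K$ with zeros so that $n$ and $d$ are powers of two. Let $O_1$ and $O_2$ be orthogonal Hadamard matrices of sizes $n$ and $d$, with columns multiplied by independent random signs. We compute $K'=O_1KO_2^\top$ in time $\Ot(nd)$.

The singular value decomposition gives $K=UV^\top$ with $\|U\|_F^2=\|V\|_F^2=\|K\|_*$. Each row of $O_1U$ is a sum of the vectors $U_{i\cdot}/\sqrt n$ with independent signs. By Hoeffding's inequality in Hilbert spaces~\cite{pin}, its norm exceeds $t$ with probability at most $2\exp(-nt^2/(2\|U\|_F^2))$. The same applies to $O_2V$. Hence, with probability at least $1-\zeta/4$,
\[
\gamma_2(K')\leqslant2\log\big(8(n+d)/\zeta\big)\,\frac{\|K\|_*}{\sqrt{nd}} .
\]
Write $Kx=O_1^\top K'(O_2x)$, and apply Eq.~\eqref{eq:gamma} with precision $\delta/\sqrt{nd}$. Since $\|\cdot\|_1\leqslant\sqrt d\,\|\cdot\|_2$ on $\R^d$ and $\|\cdot\|_2\leqslant\sqrt n\,\|\cdot\|_\infty$ on $\R^n$, we obtain $Kx$ within $\delta\|x\|_2$ in $\ell_2$-norm, in time $\Ot((n+d)(1+\|K\|_*/\delta))$. Products with $K^\top$ are obtained in the same way.

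\textbf{Epochs.} In time $\Ot(nd)$, the power method gives, with probability at least $1-\zeta/4$, a number $L$ between $\max\{1,\kappa\}$ and $2\max\{1,\kappa\}$. Let $H$ be the smallest non-negative integer with $2^H\geqslant50L(H+1)$, so that $2^H=\Ot(L)$. An epoch computes $p_0=Bz_0$ exactly and runs Algorithm~\ref{alg:multi}. By strong convexity-concavity and Theorem~\ref{th:multi} with $u=z_*$,
\[
\tfrac12\Omega(\bar z-z_*)^2\leqslant\Delta(\bar z,z_*)\leqslant\tfrac14\Omega(z_0-z_*)^2 .
\]
So $\lceil\log_2(1/\eps)\rceil$ epochs suffice. Within an epoch, level $h$ costs
\[
2^{H-h}\,\Ot\big((n+d)(1+2^h\|K\|_*/L)\big)=\Ot\big((n+d)(1+\|K\|_*)\big).
\]
Summing over levels and epochs gives the theorem. \hfill$\square$

\subsection{Margin maximization (Theorem~\ref{th:games}(b))}

We only transform the Euclidean side, and set $K'=KO_2^\top$. Apply the concentration argument above to the factor $V$ in the definition of $\nu(K)$. With probability at least $1-\zeta/2$, this gives $\gamma_2(K')\leqslant\nu(K)\sqrt{\ell/d}$.

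With precision $\delta/\sqrt d$ in Eq.~\eqref{eq:gamma}, we obtain $Kx$ within $\delta\|x\|_2$ in $\ell_\infty$-norm, and $K^\top y$ within $\delta\|y\|_1$ in $\ell_2$-norm. Since $\nu(K)\geqslant1$, the cost for $\delta\leqslant1$ is $\Ot((n+d)\nu(K)/\delta)$. We start from $x_0=0$ and $y_0$ uniform. The parameters and the bound on the gap are then the same as for games, and each level costs $\ell^{O(1)}(n+d)\nu(K)/\eps$. \hfill$\square$

\section{Bounds on the Skeleton Size (Proposition~\ref{prop:N})}\label{app:N}

Let $W=K_{IJ}$ have size $m\leqslant r$.

\textbf{Proof of (a) and (b).} We have $\|W\|_*\leqslant\sqrt m\,\|W\|_F\leqslant m^{3/2}\|K\|_\infty$. If $K=UV^\top$, we also have $\|W\|_*\leqslant\|U_{I\cdot}\|_F\|V_{J\cdot}\|_F$, so that $\|W\|_*\leqslant m\gamma_2(K)$. This proves (a). By the triangle inequality, $\Gamma_r\leqslant\gamma_2(K_1)+\sqrt r\,\|K_2\|_\infty$, which proves (b).

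\textbf{Proof of (c).} Fix $\delta\in(0,1]$ and let $k=\lfloor A\delta^{-p}\rfloor$. Take $x$ in the unit $\ell_1$-ball, and apply the hypothesis to its normalized positive and negative parts. This gives a $2k$-sparse vector $x'$ in the same ball with $\|Kx-Kx'\|_\infty\leqslant\delta$. Such sparse vectors have a $\delta$-net in $\ell_1$-norm of size at most $(3d/\delta)^{2k}$. Hence $\{Kx:\|x\|_1\leqslant1\}$ is covered by that many $\ell_\infty$-balls of radius $2\delta$.

For $\|v\|_2\leqslant1$, let $x$ put weight $v_l/\sqrt m$ on the $l$-th index of $J$, adding the weights of repeated indices. Then $\|x\|_1\leqslant1$ and $Wv/m=(Kx)_I/\sqrt m$. So the image of the unit Euclidean ball under $W/m$ is covered by $(3d/\delta)^{2k}$ Euclidean balls of radius $2\delta$.

Suppose that $h$ singular values of $W/m$ exceed $4\delta$. Projecting onto the corresponding left singular vectors and comparing volumes gives $2^h\leqslant(3d/\delta)^{2k}$. All singular values of $W/m$ are at most one, and so
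\[
\frac{\|W\|_*}{m}=\int_0^1\#\{l:\sigma_l(W/m)>t\}\,dt
\leqslant\frac{\eps r}2+\int_{\eps/2}^12A\Big(\frac4t\Big)^p\log_2\frac{12d}{t}\,dt .
\]
The last integral is $O(A\eps^{1-p}\log^2(2d/\eps))$. We thus have $\max\{1,\Gamma_r\}\leqslant\eps r$ for some $r=O(A\eps^{-p}\log^2(2d/\eps))$. \hfill$\square$

\section{Proof of the Lower Bound (Theorem~\ref{th:lower})}\label{app:lower}

\textbf{Construction.} Let $k$ be the power of two in $(r/16,r/8]$, and set
\[
n'=\lfloor n/4\rfloor,\qquad\eta=\sqrt{2\log(200n)/k},\qquad\rho=24\eta .
\]
If $c_1$ is large enough, then $\rho\leqslant1/2$. We use $2k$ columns, split into two blocks of size $k$. Let $Z_1$ be the Sylvester--Hadamard sign matrix of size $2k$, without its two rows that are constant on both blocks.

Let $Z_2\in\{-1,1\}^{n'\times2k}$ be random, as follows. Choose a row $i_*$, a block $b$ and a sign $\sigma$, uniformly and independently. Given these choices, the entries are independent. Those of row $i_*$ in block $b$ have mean $\sigma\rho$, and all others have mean zero.

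Let $Z$ stack $Z_1$ and $Z_2$, and let $K=(\eps/\eta)\binom{Z}{-Z}$. We duplicate rows and columns to reach size $n\times d$; this changes neither $\gamma_2$ nor the difficulty of the game, and we ignore it below. We have
\[
\|K\|_\infty=\eps/\eta\leqslant\eps\sqrt r\leqslant1,\qquad\gamma_2(K)\leqslant\sqrt{2k}\,\|K\|_\infty\leqslant\eps r .
\]

\textbf{Properties of approximate solutions.} Let $x$ be uniform on the block other than $b$. Then $Z_1x=0$, and by Hoeffding's inequality $\|Z_2x\|_\infty\leqslant\eta$ with probability at least $0.99$. In that case, every pair $(x,y)$ with gap at most $\eps$ satisfies
\begin{equation}\label{eq:good}
\|Zx\|_\infty\leqslant2\eta .
\end{equation}
Moreover, for a probability vector $x$, Eq.~\eqref{eq:good} and Parseval's identity imply $\|x\|_2^2\leqslant1/k+4\eta^2$, and hence $\|x\|_2\leqslant3\eta$.

\textbf{Indistinguishability.} By averaging over internal randomness, it suffices to consider a deterministic algorithm. Suppose that it reads at most $10^{-3}n'/\rho^2$ entries. Let $Q_i$ be the number of entries it reads in row $i$ of $Z_2$.

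Let $\P_1$ be the joint law of $(i_*,b,\sigma)$ and the transcript. Let $\P_0$ be the same law when all entries have mean zero, in which case the transcript is independent of $(i_*,b,\sigma)$. The Kullback--Leibler divergence between a fair sign and a sign of mean $\pm\rho$ is $-\frac12\log(1-\rho^2)\leqslant\rho^2$. By the chain rule,
\[
{\rm KL}(\P_0\|\P_1)\leqslant\rho^2\,\E_0Q_{i_*}\leqslant10^{-3}.
\]
By Pinsker's inequality, the two laws are within $0.023$ in total variation.

Let $x$ be the output, and let $J_*$ be the set of columns read in row $i_*$. Let $\mathcal E$ be the event that
\[
|J_*|\leqslant\rho^{-2},\qquad x\text{ has mass at least }1/2\text{ on block }b,\qquad\sigma\sum_{j\in J_*}(Z_2)_{i_*j}x_j\geqslant0 .
\]
Under $\P_0$, the first condition has probability at least $0.999$. Given the transcript and $i_*$, the other two are independent and each has probability at least $1/2$. Hence $\P_1(\mathcal E)\geqslant0.999/4-0.023\geqslant0.22$.

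\textbf{Failure.} Condition on $(i_*,b,\sigma)$ and a transcript for which $\mathcal E$ holds. If $\|x\|_2>3\eta$, then Eq.~\eqref{eq:good} fails. Otherwise $x$ has mass at most $3\eta/\rho$ on $J_*$. The unread entries are still independent, so $\sigma\sum_{j\notin J_*}(Z_2)_{i_*j}x_j$ has mean at least $\rho/2-3\eta=9\eta$ and standard deviation at most $3\eta$. By Chebyshev's inequality, it is at least $3\eta$ with probability at least $3/4$, and then Eq.~\eqref{eq:good} fails again. The algorithm therefore fails with probability at least $0.22\times3/4-0.01>1/10$. Since $n'/\rho^2$ is at least a constant times $nr/\log n$, the theorem follows. \hfill$\square$

\textbf{Sparse strategies.} Suppose that $A=2r\eps^p\geqslant2$, with $p\in[1,2]$. We check that these matrices satisfy the hypothesis of Proposition~\ref{prop:N}(c). They have at most $r$ distinct columns, which settles the case $\delta\leqslant\eps$. For $\delta\in(\eps,1]$, Hoeffding's inequality shows that the empirical distribution of $\lceil k\eps^2/\delta^2\rceil\leqslant A\delta^{-p}$ samples from $x$ is a $\delta$-approximation with positive probability.

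\end{document}
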